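# Adapting to Continuous Covariate Shift without Tracking the Density Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Under continuous covariate shift, a learner holds $N$ labeled source examples and must predict on an unlabeled stream of length $T$ whose input distribution keeps changing. The existing guarantee assumes a log-linear density ratio and works by tracking it. We show that, given unlabeled source inputs, neither the model nor the tracking is needed. An importance-weighting method attains the rate of a learner who sees every test label, plus an overhead that *does not depend on the drift*. For arbitrary ratios with second moment $B$, an arbitrary conditional law of the class label, and a hypothesis class of dimension $d$, its long-run excess risk at drift speed $v$ is $\widetilde O((dv)^{1/3}+\sqrt{Bd/N})$. At a finite horizon with $M$ source inputs, a label law from a family of size $e^k$ adds only $\widetilde O(\sqrt{k/T}+\sqrt{Bk/M})$. These four terms give the minimax rate, up to a factor $\log N$, whenever $k\ge\max\{d,N/B\}$. The excess risk can vanish even when the ratio provably cannot be estimated. We also give an efficient version for linear predictors, and a version without offline data whose label budget is independent of the drift.

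## 1 Introduction

A deployed predictor rarely keeps seeing the inputs it was trained on. Under *covariate shift*, the input distribution changes while the conditional distribution of the label, which we call the *label law*, stays fixed. The usual remedy is to reweight the training examples by the ratio of test to training densities [2].

Zhang, Zhang, Zhao and Sugiyama [1] introduced *continuous* covariate shift, in which the test distribution moves at every round and reveals one unlabeled input. They obtain average excess risk $\widetilde O(N^{-1/2}+T^{-1/2}+(V_T/T)^{1/3})$, where $V_T$ is the cumulative variation of the input distribution. They argue that even labeled feedback would hardly improve the drift term. Their result requires every ratio to lie in a known log-linear model, and the dimension of that model multiplies the drift term. They leave open how to relax this assumption and how to prove a precise lower bound.

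A richer ratio model does not solve the problem. A drifting distribution stays nearly constant only for a short window, and a short window cannot identify a complicated ratio. Modeling the labels seems no better. Suppose the label law is one of $e^k$ candidates. Learning it from the labeled sample gives the error bound $\sqrt{k/N}$. Choosing weights that correct all candidates on a recent window gives $(kV_T/T)^{1/3}$. Both bounds are vacuous once $k$ exceeds $N$ and $T/V_T$.

We show that neither cost is necessary. Suppressing other parameters, and given about $T$ unlabeled source inputs, our method achieves
$$\widetilde O\Big((V_T/T)^{1/3}+N^{-1/2}+\sqrt{k/T}\Big)$$
with no model for the ratio. The complexity $k$ is paid once, over the whole unlabeled stream, as if that stream were stationary. This has three consequences.

- In the long run, no model of the labels is needed either (Corollary 1).
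- Without offline data, a number of label queries polylogarithmic in $T$ brings the learner within any fixed accuracy of the fully supervised rate (Theorem 2).
- The excess risk can tend to zero on problems where every ratio estimator has constant error (Proposition 1).

We also give an efficient instantiation (Theorem 3) and matching lower bounds (Theorem 4). The lower bounds show that the unlabeled source inputs are necessary.

**Technical Contributions.** Estimating the ratio in $L_1$ means being accurate, at each round, for the worst label law *of that round*. Prediction only needs accuracy for *one* unknown label law, on average over rounds. To exploit this gap, we keep a distribution over candidate label laws and move it toward those that past weights handled badly. In each window we choose the weights of smallest norm that are adequate for this distribution. The true ratio is never estimated and serves only as a witness that such weights exist. A potential argument then charges each candidate its description length once, however often the test distribution changes.

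## 2 Preliminaries

**One-Step Covariate Shift Adaptation.** For a fixed target, weights can come from a ratio estimator or from directly balancing a class of functions [3–6]. Recent work allows unbounded ratios [7, 8]. Multicalibration gives one predictor for many targets, provided their ratios are approximated by a given class [9, 10]. Without structure on ratios or labels, the required sample size grows with the domain [11]. Our per-window program follows the minimum-variance balancing of Zubizarreta [5], but its constraint depends on all earlier windows.

**Continuous Distribution Shift.** The closest work is [1]. Online label shift [12, 13] reduces to tracking a finite vector of class probabilities. Hanneke's self-adaptive learning [14] also combines finitely many labels with an infinite unlabeled stream. It gives universal consistency as $N\to\infty$ for very general processes, whereas we obtain a parametric rate in $N$ relative to a hypothesis class.

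**Learning under Drift with Labels.** With a label at every round, the optimal rate at drift speed $v$ is $(dv)^{1/3}$ [15]; see [16] for variation budgets in convex optimization. Mazzetto and Upfal [17] adapt to unknown drift, and their bound is our benchmark. Label-efficient prediction [18] subsamples the labels, which shortens the effective horizon. With $N$ labels, this approach has drift term $(dV_T/N)^{1/3}$.

**Tools.** Responding to exponential weights over a set of constraints is a standard device [19], as is its matrix form [20]. We combine dyadic blocks, as in [1], with Lepski's selection rule [21], as in [17]. The gain from treating many small estimation problems together is in the spirit of compound decision theory [22].

## 3 Adapting without a Density Ratio Model

### 3.1 Problem Setup

The spaces $\mathcal X$ and $\mathcal Y$ are standard Borel. Offline, the learner receives $M$ independent inputs from an unknown source distribution $P$, of which $N\ge2$ are labeled. The protocol of [1] has $M=N$. At each round $t\in[T]$, the learner chooses $\hat h_t\in\mathcal H$ and then sees an unlabeled input $x_t\sim Q_t$. We write $Qf$ for $\int f\,dQ$.

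**Assumption 1 (continuous covariate shift).** The distributions $Q_t$ are fixed in advance, all examples are independent, and every label follows the same law $\eta(dy\mid x)$. Moreover $Q_t\ll P$ and
$$\chi=\frac1T\sum_{t=1}^T P\big[(dQ_t/dP)^2\big]<\infty .$$

If $Q_t\le BP$ for all $t$, as in [1], then $\chi\le B$.

**Assumption 2 (dimension).** The loss $\ell_h(x,y)$ lies in $[0,1]$. For a known $d\ge1$, all points $z_1,\dots,z_n$ and all $a\in\mathbb R^n$,
$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_{i}\epsilon_i a_i\ell_h(z_i)\Big|\le\sqrt d\,\|a\|_2, \tag{1}$$
where the $\epsilon_i$ are independent uniform signs.

By standard Rademacher bounds, (1) holds with $d=2\log(2|\mathcal H|)$ for finite classes and with $d=O(\mathrm{VC}(\mathcal H))$ for binary classification. It also holds for the Lipschitz losses of bounded linear predictors used in [1].

Let $R_t(h)$ be the risk under $Q_t$ and $\eta$, and let $\|F\|_{\mathcal H}=\sup_h|F(h)|$. The average excess risk and the variation of the risk are
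$$\mathfrak R_T=\frac1T\sum_{t=1}^T\Big(R_t(\hat h_t)-\inf_hR_t(h)\Big),\qquad V_T^R=\sum_{t=2}^T\|R_t-R_{t-1}\|_{\mathcal H}.$$
We have $V_T^R\le V_T=\sum_{t\ge2}\|Q_t-Q_{t-1}\|_1$. Input changes that leave the risks unchanged do not count toward $V_T^R$.

Throughout, $D=d+\log N$, and $C$ is a universal constant that may change between lines. We assume that suprema are measurable and that minimizers over $\mathcal H$ exist. All ties are broken measurably.

### 3.2 Importance-Weighted ERM on a Pool

Our weights are computed without knowing which source inputs are labeled. After discarding fewer than half of the inputs, we may assume that $N$ divides $M$. Arrange the inputs in a *pool* $u_1,\dots,u_M$ made of $N$ equal groups, placing the $n$-th labeled input at a uniformly random position $i_n$ of group $n$. For the analysis, give every other input a hidden label. The pool then has the following property.

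**(P)** The pairs $(u_i,y_i)$ are independent, with $y_i\sim\eta(\cdot\mid u_i)$. The positions $i_1,\dots,i_N$ are independent of one another and of all inputs and labels, and $\frac1N\sum_n\Pr(i_n=i)=1/M$ for every $i$.

For weights $w\in\mathbb R_+^M$, define
$$\|w\|_M^2=\frac1M\sum_iw_i^2,\qquad \hat R_w(h)=\min\Big\{1,\ \frac1N\sum_{n=1}^Nw_{i_n}\ell_h(u_{i_n},y_{i_n})\Big\}.$$
Ordinary importance-weighted empirical risk minimization (ERM) minimizes $\hat R_w$.

### 3.3 Online Balancing

**Dictionary.** Fix a countable family $\mathcal G$ of candidate label laws, with description lengths $k_g\ge0$ satisfying $\sum_ge^{-k_g}\le1$. Write $\ell_h^g(x)=\int\ell_h(x,y)\,g(dy\mid x)$. The true law need not belong to $\mathcal G$. For finitely supported coefficients $c$ with $\sum_g|c_g|\le2$, put
$$\rho_c(x)=\sup_h\Big|\ell^\eta_h(x)-\sum_gc_g\ell_h^g(x)\Big|,\qquad \alpha(c)=\|\rho_c\|_{L_2(P)},\qquad \Gamma(c)=\sum_g|c_g|\sqrt{k_g}.$$
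Thus $\alpha(c)$ is an approximation error and $\Gamma(c)$ is a complexity. Infima over $c$ range over these coefficients.

**Base-learner.** There is one base-learner for each power of two $m\le N$. It divides time into consecutive blocks of length $m$ and uses the tolerance $\sigma_m=3\sqrt{D/m}$. For a block $I$, define the imbalance of weights $w$ for a candidate $g$, and its excess over the tolerance, by
$$\Delta_I(w,g)=\sup_h\Big|\frac1M\sum_iw_i\ell_h^g(u_i)-\frac1m\sum_{s\in I}\ell_h^g(x_s)\Big|,$$
$$e_I(w,a,g)=\Big[\Delta_I(w,g)-\sigma_m-a\sqrt{(d+k_g)/M}\Big]_+ .$$
The base-learner keeps a distribution $\omega$ on $\mathcal G$, initially proportional to $e^{-k_g}$. When $I$ ends, it computes a solution $(w_I,a_I)$ of
$$\min_{w\ge0,\ a}\ a\quad\text{subject to}\quad\|w\|_M\le a,\qquad \sum_g\omega(g)\exp\Big(\frac m4e_I(w,a,g)^2\Big)\le1+\frac1N. \tag{2}$$
It outputs $\hat R_I=\hat R_{w_I}$ and updates
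$$\omega(g)\ \propto\ \omega(g)\exp\Big(\frac m4e_I(w_I,a_I,g)^2\Big). \tag{3}$$
The feasible set of (2) is closed and convex, and it contains $(0,\sqrt M)$, so a solution exists. The distribution $\omega$ is never reset.

**Meta-learner.** At a round $t\ge2$, let $\hat R_{t,m}$ be the output for the last completed block of length $m$, for each power of two $m\le\min\{N,t-1\}$. Choose the largest such $m$ for which
$$\|\hat R_{t,m}-\hat R_{t,m'}\|_{\mathcal H}\le10\sigma_{m'}\quad\text{for all scales }m'\le m. \tag{4}$$
Call the chosen estimate $\hat R_t$, and predict with a minimizer $\hat h_t$ of $\hat R_t$. Set $\hat R_1=0$. The method needs no knowledge of $T$, $\chi$ or the drift.

### 3.4 Theoretical Guarantees

Our benchmark is
$$\Lambda_t=\min_{1\le n\le t}\Big\{\sqrt{D/n}+\max_{t-n<s\le t}\|R_s-R_t\|_{\mathcal H}\Big\}.$$
Up to logarithms, this is the error that [17] guarantees for estimating $R_t$ from a *fully labeled* stream.

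**Theorem 1.** *Under Assumptions 1 and 2, let*
$$\varepsilon^2=\frac{\chi D}{N}+\inf_c\Big\{\chi\,\alpha(c)^2+\Gamma(c)^2\Big(\frac1T+\frac\chi M\Big)\Big\}.$$
*There are random variables $\zeta_t\ge0$ such that*
$$\|\hat R_t-R_t\|_{\mathcal H}\le C\Lambda_t+\zeta_t\ \text{ for every }t,\qquad \frac1T\sum_{t=1}^T\mathbb E\zeta_t^2\le C\varepsilon^2\log N. \tag{5}$$
*Consequently,*
$$\mathbb E\,\mathfrak R_T\le C\Big\{\Big(\frac{DV_T^R}{T}\Big)^{1/3}+\sqrt{\frac DT}+\varepsilon\sqrt{\log N}\Big\}. \tag{6}$$

The benchmark does not involve the dictionary or the size of the ratios, and the overhead $\varepsilon$ does not involve the drift. Since (5) covers all hypotheses, the method also monitors the risk of a deployed model without test labels.

**Example 1 (a universal dictionary).** Let $\mathcal Y$ be finite, and let $\mathcal P_1,\mathcal P_2,\dots$ be successively finer finite partitions that generate the $\sigma$-field of $\mathcal X$. For every $j$, include each deterministic labeling that is constant on the cells of $\mathcal P_j$, with $k_g=|\mathcal P_j|\log|\mathcal Y|+j$.

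**Corollary 1.**

*(i) If $\mathcal G$ has at most $e^k$ members, $k_g=k$, and $\eta$ lies in the convex hull of $\mathcal G$, then $\varepsilon^2\le\chi D/N+k/T+\chi k/M$.*

*(ii) Use the universal dictionary. Fix any $P$, any label law $\eta$, and any infinite sequence $(Q_t)$ with $\limsup_T\chi\le B$ and $\limsup_TV_T^R/T\le v$. If $N$ is fixed and $M\to\infty$ with $T$, at any speed, then*
$$\limsup_{T\to\infty}\mathbb E\,\mathfrak R_T\le C\Big\{(Dv)^{1/3}+\sqrt{BD\log N/N}\Big\}.$$

*(iii) Use the universal dictionary with dyadic partitions of $[0,1]^q$ and binary labels. If $\eta(1\mid\cdot)$ is $\beta$-Hölder, with $0<\beta\le1$ and $\beta<q/2$, then*
$$\varepsilon\le C'\sqrt\chi\,\big(\sqrt{D/N}+\min\{T,M\}^{-\beta/q}\big),$$
*where $C'$ depends only on $q$, $\beta$ and the Hölder constant.*

In (ii) the drift never has to slow down, so each distribution may be seen only a bounded number of times. In (iii) the curse of dimensionality affects only the unlabeled sample sizes.

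**Learning without Offline Data.** The stream can serve as its own pool. Suppose there is no offline stage, but the learner may request the label of $x_t$ after seeing it. Keep $N$ slots, and at round $t$ overwrite each slot with the index $t$ independently with probability $1/t$. This is reservoir sampling [23]. Request the label whenever some slot is overwritten. For a block ending at round $t$, run (2) and (3) with the pool $x_1,\dots,x_t$, using the current slots as $i_1,\dots,i_N$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that $Q_t\le BP$ for all $t$, where $B$ and $P$ are unknown and no samples from $P$ are given. For $2\le N\le T$, this method requests at most $N(1+\log T)$ labels in expectation. It satisfies (5) and (6) with*
$$\varepsilon^2=B\log(1+T)\,\inf_c\Big\{\frac DN+B\alpha(c)^2+\frac{\Gamma(c)^2}T\Big\}.$$

For a label law among $e^k$ candidates, $\widetilde O(Bd/\delta^2)$ labels therefore bring the overhead below $\delta$ once $T$ exceeds $Bk/\delta^2$ by logarithmic factors. This budget depends on neither the drift nor $k$.

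## 4 Instantiation: Linear Predictors

Program (2) can be expensive for a large dictionary. For linear predictors, we can replace $\omega$ by a matrix.

Let inputs and predictors lie in the unit ball of $\mathbb R^q$, let $|y|\le1$, and consider
$$\ell_h(x,y)=\psi(h^\top x)-y\,h^\top x,$$
where $\psi$ is convex and 1-Lipschitz on $[-1,1]$. This covers least squares and logistic regression, and it replaces Assumption 2. Let $f(x)=\mathbb E[y\mid x]$, and let $\phi:\mathcal X\to\mathbb R^p$ be any feature map with $\|\phi(x)\|_2\le1$. Assume that $Q_t\le BP$, and that $B$ and $T\ge2$ are known. The risk depends on the labels only through $\mu_t=Q_t[f(x)x]$.

### 4.1 Mean Matching with a Learned Metric

**Base-learner.** Set $L=16\log T$. For each power of two $m\le T$, keep a symmetric $p\times p$ matrix $S$, initially zero. At the end of a block $I$, let
$$E(w,Z)=\frac1M\sum_iw_iu_i\phi(u_i)^\top-\frac1m\sum_{s\in I}x_s\phi(x_s)^\top-Z,\qquad \Sigma_I=\frac1m\sum_{s\in I}\phi(x_s)\phi(x_s)^\top,$$
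and solve
$$\min_{w\in[0,B]^M,\ Z}\ \operatorname{tr}\big(E\,e^SE^\top\big)\quad\text{subject to}\quad\|Z\|_F^2\le\frac{B^2L}M,\quad\|E\|_F^2\le\frac Lm. \tag{7}$$
Let $w_I$ and $E_I$ be the resulting values, or zero if (7) is infeasible. Update
$$S\leftarrow S+(mE_I^\top E_I-4\Sigma_I)/(2L).$$
Output $\hat\mu_I$, the projection of $\frac1N\sum_nw_{I,i_n}y_{i_n}u_{i_n}$ onto the unit ball.

**Meta-learner.** Let $\hat\mu_{t,m}$ be the output for the last block of length $m$ completed before round $t$, or zero if there is none. Put $\sigma'_m=2\sqrt{L/m}$. Set $\hat\mu_t=\hat\mu_{t,m}$ for the largest $m$ such that
$$\sum_{s\le t}\|\hat\mu_{s,m}-\hat\mu_{s,m'}\|_2\le4T\sigma'_{m'}\quad\text{for all scales }m'\le m. \tag{8}$$
Obtain $\hat h_t$ by running Ader [24] on the losses $\psi(h^\top x_t)-h^\top\hat\mu_t$.

The main computational cost is at most $2T$ convex quadratically constrained programs and matrix exponentials, each of polynomial size.

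### 4.2 Theoretical Guarantees

**Theorem 3.** *With $\widetilde O$ hiding powers of $\log(pT)$, this method satisfies*
$$\mathbb E\,\mathfrak R_T=\widetilde O\bigg(\Big(\frac{1+V_T}{T}\Big)^{1/3}+\frac B{\sqrt N}+\inf_{\theta\in\mathbb R^p}\Big\{B\|f-\theta^\top\phi\|_{L_2(P)}+\|\theta\|_2\Big(\frac1{\sqrt T}+\frac B{\sqrt M}\Big)\Big\}\bigg).$$

For comparison, the bound for kernel mean matching on a window of length $m$ contains $\|\theta\|_2/\sqrt m$ [4], which leads to the drift term $(\|\theta\|_2^2V_T/T)^{1/3}$. Learning the metric removes $\|\theta\|_2$ from that term. The width $p$ enters only logarithmically.

## 5 Tightness of the Bounds

**Theorem 4.** *There is a universal $c_0>0$ with the following property. Let $d,T\ge1$ and $M\ge N\ge2$ be integers, and let $B\ge4$, $V\ge0$ and $k\ge\max\{d,N/B\}$. There are a finite input space, a class of $2^d$ binary classifiers, and a family of at most $e^{Ck}$ label laws such that, under zero-one loss, every learner suffers*
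$$\mathbb E\,\mathfrak R_T\ge c_0\min\Big\{1,\ \sqrt{\frac{Bd}N}+\Big(\frac{dV}T\Big)^{1/3}+\sqrt{\frac kT}+\sqrt{\frac{Bk}M}\Big\}$$
*on some instance with $\eta$ in the family, $Q_t\le BP$ and $V_T\le V$.*

Theorem 1 and Corollary 1(i) match this bound up to a factor $O(\log N)$, simultaneously in all seven parameters. The last term shows that the unlabeled source inputs cannot be dropped.

The instance for the drift term has known labels and log-linear ratios, so it also gives a precise lower bound under the ratio model of [1]. The first two terms persist as $T\to\infty$, so Corollary 1(ii) is optimal up to $O(\log N)$ as well.

The next result rules out two simpler routes to Theorem 1.

**Proposition 1.**

*(i) On a domain of $2k$ points with known uniform $P$, every ratio estimator has*
$$\frac1T\sum_t\mathbb E\|\hat r_t-dQ_t/dP\|_{L_1(P)}\ge c_0\min\{1,(kV/T)^{1/3}\}$$
*on some sequence with $Q_t\le2P$ and $V_T\le V$.*

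*(ii) For every $N$ and $v>0$, there are a finite domain, a known $P$, two classifiers and a finite family of label laws with the following property. For every $T$, every learner has expected excess risk at least $1/8$ at round $T$ on some instance with $Q_t\le4P$ and $\|Q_t-Q_{t-1}\|_1\le v$ for all $t$.*

For example, take $k=V=\sqrt T$, $M=T$ and $d=O(1)$ in (i). Every ratio estimator has constant error. Yet Theorem 1, with all labelings of the domain as the dictionary, gives excess risk $\widetilde O(N^{-1/2}+T^{-1/6})$ for every binary label law. Part (ii) shows that the guarantee cannot come from bounding each round separately, whichever one-step method is used.

**Discussion on Assumptions.** Our bounds hold in expectation, for distributions fixed in advance. The convergence in Corollary 1(ii) is not uniform over label laws, and Theorem 4 shows that it cannot be. The bound of [1] is uniform over label laws and needs no extra source inputs, so it can be better when the ratio does follow a small known model. We do not determine the minimax rate for $k<\max\{d,N/B\}$.

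## 6 Conclusion

Adapting to continuous covariate shift does not require estimating the density ratio. Because the label law is fixed, weights can be improved across the whole stream even when no window identifies its own distribution. This gives the labeled-feedback rate plus a drift-free overhead, with matching lower bounds. Efficient algorithms for general hypothesis classes, and streams that react to the learner's predictions, remain open.

## A Omitted Details for Section 3

### A.1 Proof of Theorems 1 and 2

We treat both protocols together. Property (P) holds in Theorem 2 because, at round $t$, the slots are independent and uniform on $[t]$.

For a block $I$ of length $m$, let $M_I$ be the size of its pool and $P_I$ the average law of the pool inputs. Let $Q_I$ and $R_I$ be the averages of $Q_s$ and $R_s$ over $s\in I$. Define
$$r_I=\frac{dQ_I}{dP_I},\qquad\chi_I=P_Ir_I^2\ge1,\qquad \xi_I=\big[\|\hat R_I-R_I\|_{\mathcal H}-4\sigma_m\big]_+\le1,$$
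and write $e_I(g)=e_I(w_I,a_I,g)$. A sum over $I$ runs over the blocks of one length $m$ contained in $[T]$. The following two lemmas are proved in A.1.2.

**Lemma 1.** *For every $g$ and every realization of the data, $\sum_Im\,e_I(g)^2\le4k_g+4T/N$.*

**Lemma 2.** *For every block $I$ and all coefficients $c$,*
$$\mathbb E\xi_I^2\le C\chi_I\Big\{\frac dN+P_I\rho_c^2+\frac{D+\Gamma(c)^2}{M_I}\Big\}+C\,\mathbb E\Big(\sum_g|c_g|e_I(g)\Big)^2 .$$

#### A.1.1 Main Proof

**Step 1: one scale.** We claim that
$$\frac1T\sum_Im\,\mathbb E\xi_I^2\le C\varepsilon^2. \tag{9}$$
Minkowski's inequality and Lemma 1 give
$$\sum_Im\Big(\sum_g|c_g|e_I(g)\Big)^2\le\big(2\Gamma(c)+4\sqrt{T/N}\big)^2. \tag{10}$$

In Theorem 1, $P_I=P$ and $M_I=M\ge N$. Convexity gives $\sum_Im\chi_I\le T\chi$. Summing Lemma 2, using (10), and taking the infimum over $c$ proves (9).

In Theorem 2, the $b$-th block $I_b$ has $M_{I_b}=bm$ and $P_{I_b}\le BP$. We use a potential argument of the kind in [25, 26]. Let $q_b=dQ_{I_b}/dP$ and $F_b=q_1+\dots+q_b$. Since $q_b\le\min\{B,F_b\}$, with the convention $0/0=0$,
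$$\sum_b\frac{\chi_{I_b}}b=P\sum_b\frac{q_b^2}{F_b}\le2B\,P\sum_b\frac{q_b}{B+F_b}\le2B\log(1+T).$$
Both $T^{-1}\sum_Im\chi_I$ and $\sum_Im\chi_I/M_I$ are at most the left side. Also $P_I\rho_c^2\le B\alpha(c)^2$. Lemma 2, (10) and $N\le T$ again give (9). The expected number of queries is at most $\sum_tN/t\le N(1+\log T)$.

**Step 2: selecting the scale.** Fix $t\ge2$. Let $\bar\xi_t$ be the largest $\xi_I$ among the blocks compared in (4), and let
$$b_m=\max\{\|R_s-R_t\|_{\mathcal H}:\ s\ge1,\ t-2m<s\le t\}.$$
The last completed block of length $m$ lies in this range, so
$$\|\hat R_{t,m}-R_t\|_{\mathcal H}\le4\sigma_m+b_m+\bar\xi_t .$$
Let $m^*$ be the largest available scale with $b_m+\bar\xi_t\le\sigma_m$. It exists because $\sigma_1\ge3$. Every scale $m'\le m^*$ has error at most $5\sigma_{m'}$, so $m^*$ passes (4). The chosen scale is therefore at least $m^*$, and its error is at most $15\sigma_{m^*}$.

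For $m\le m^*$ we have $\sigma_{m^*}\le\sigma_m$. For an available $m>m^*$, maximality gives $\sigma_{m^*}=\sqrt2\,\sigma_{2m^*}\le\sqrt2(b_m+\bar\xi_t)$. Hence
$$\|\hat R_t-R_t\|_{\mathcal H}\le22\min_m(\sigma_m+b_m)+22\bar\xi_t .$$

Let $n$ attain the minimum in $\Lambda_t$. If $n\ge2$, take the largest power of two $m\le\min\{N,n/2\}$. This scale is available, and $\sigma_m+b_m\le C\Lambda_t+C\sqrt{D/N}$. If $n=1$, which includes the case $t=1$, the error is at most $1\le\Lambda_t$. Thus the first part of (5) holds with $\zeta_t=C(\bar\xi_t+\sqrt{D/N})$, where $\bar\xi_1=0$.

A block of length $m$ is compared in at most $m$ rounds, and there are at most $1+\log_2N$ scales. Bounding $\bar\xi_t^2$ by the sum over scales and applying (9) proves the second part of (5).

**Step 3: excess risk.** The excess risk at round $t$ is at most $2\|\hat R_t-R_t\|_{\mathcal H}$. For any integer $n\ge1$, using the window $\min\{n,t\}$ in $\Lambda_t$ gives
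$$\frac1T\sum_t\Lambda_t\le2\sqrt{D/T}+\sqrt{D/n}+(n-1)V_T^R/T .$$
Take $n=\lceil(\sqrt D\,T/V_T^R)^{2/3}\rceil$, or $n=T$ if $V_T^R=0$. Together with (5) and Cauchy–Schwarz, this proves (6). ∎

#### A.1.2 Useful Lemmas

**Proof of Lemma 1.** Initially $\omega(g)\ge e^{-k_g}$. By (2), each normalizing constant in (3) is at most $1+1/N$. After at most $T$ updates,
$$1\ge\omega(g)\ge\exp\Big(-k_g+\frac14\sum_Im\,e_I(g)^2-\frac TN\Big).$$
Taking logarithms proves the claim. ∎

For every label law $g$, the class $\{\ell_h^g\}$ satisfies (1), by Jensen's inequality over the labels. Define the sampling error of the block by
$$Z_g=\sup_h\Big|\frac1m\sum_{s\in I}\ell_h^g(x_s)-Q_I\ell_h^g\Big|.$$
Since $\sigma_m\ge2\sqrt{d/m}+2\sqrt{\log N/m}$, Lemma 4(a) in Appendix D gives $\Pr(Z_g>\sigma_m+z)\le N^{-2}e^{-mz^2/2}$ for $z\ge0$. Integrating this tail yields
$$\mathbb E\exp\Big(\frac m4[Z_g-\sigma_m]_+^2\Big)\le1+N^{-2},\qquad\mathbb E[Z_g-\sigma_m]_+^2\le2N^{-2}. \tag{11}$$

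**Lemma 3.** *There is a function $A_I$ of the inputs with $\mathbb EA_I^2\le41\chi_I$ and $\Pr(a_I>A_I)\le1/N$.*

**Proof.** Let $w_i^\circ=r_I(u_i)$, and define
$$Z'_g=\sup_h\Big|\frac1{M_I}\sum_iw_i^\circ\ell_h^g(u_i)-Q_I\ell_h^g\Big|,\qquad A_I^2=\|w^\circ\|_{M_I}^2+M_I\sup_g\frac{(Z'_g)^2}{d+k_g}.$$
The weighted average has mean $P_I[r_I\ell_h^g]=Q_I\ell_h^g$. Lemma 4(b) therefore gives $\mathbb EA_I^2\le41\chi_I$.

Since $\Delta_I(w^\circ,g)\le Z'_g+Z_g$, we have $e_I(w^\circ,A_I,g)\le[Z_g-\sigma_m]_+$. In both protocols, the distribution $\omega$ used for $I$ is independent of $(x_s)_{s\in I}$. By (11), the nonnegative variable
$$\sum_g\omega(g)\Big(\exp\Big(\frac m4[Z_g-\sigma_m]_+^2\Big)-1\Big)$$
has mean at most $N^{-2}$. By Markov's inequality, it is at most $1/N$ with probability at least $1-1/N$. In that case $(w^\circ,A_I)$ is feasible for (2), so $a_I\le A_I$. ∎

**Proof of Lemma 2.** Write $w=w_I$, $\rho=\rho_c$, $\Gamma=\Gamma(c)$ and $\hat\alpha^2=M_I^{-1}\sum_i\rho(u_i)^2$. Let
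$$\nu=\sup_h\Big|\frac1N\sum_nw_{i_n}\ell_h(u_{i_n},y_{i_n})-\frac1{M_I}\sum_iw_i\ell^\eta_h(u_i)\Big|.$$
The weights depend only on the inputs. Insert $M_I^{-1}\sum_iw_i\ell_h(u_i,y_i)$ between the two averages. By (P), we may apply Lemma 4(b) with a single class, first to the independent positions and then to the independent labels. This gives
$$\mathbb E[\nu^2\mid\text{inputs}]\le80\,d\,a_I^2\,(1/N+1/M_I). \tag{12}$$

Put $\ell_h^c=\sum_gc_g\ell_h^g$, and consider the chain
$$\frac1{M_I}\sum_iw_i\ell_h^\eta(u_i),\qquad \frac1{M_I}\sum_iw_i\ell_h^c(u_i),\qquad\frac1m\sum_{s\in I}\ell_h^c(x_s),\qquad Q_I\ell_h^c,\qquad R_I(h).$$
Its four successive differences are bounded, uniformly in $h$, by
$$a_I\hat\alpha,\qquad\sum_g|c_g|\Delta_I(w,g),\qquad\sum_g|c_g|Z_g,\qquad\sqrt{\chi_IP_I\rho^2}.$$
The first and last bounds use Cauchy–Schwarz. Truncating $\hat R_I$ at 1 cannot increase its error. The definition of $e_I$ and the bound $\sum_g|c_g|\le2$ now give
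$$\xi_I\le\nu+a_I\Big(\hat\alpha+\frac{2\sqrt d+\Gamma}{\sqrt{M_I}}\Big)+\sqrt{\chi_IP_I\rho^2}+\sum_g|c_g|\big([Z_g-\sigma_m]_++e_I(g)\big). \tag{13}$$

The variables $X_i=\rho(u_i)^2/9$ are independent and lie in $[0,1]$, so $\mathbb Ee^{\sum X_i}\le e^{2\sum\mathbb EX_i}$. By Markov's inequality and Lemma 3, the event
$$a_I\le A_I\quad\text{and}\quad\hat\alpha^2\le2P_I\rho^2+9\log N/M_I$$
has probability at least $1-2/N$. This event depends only on the inputs. On it, square (13) and take expectations, using (11), (12) and $\mathbb EA_I^2\le41\chi_I$. Its complement contributes at most $2/N$, because $\xi_I\le1$. Since $\chi_Id\ge1$, the lemma follows. ∎

### A.2 Proof of Corollary 1

(i) The coefficients of the convex combination have $\alpha(c)=0$ and $\Gamma(c)=\sqrt k$.

(ii) Let $\eta_j$ be the $P$-average of $\eta$ over each cell of $\mathcal P_j$, defined arbitrarily on null cells. Any label law that is constant on these cells is a convex combination of level-$j$ labelings, as one sees by drawing a label independently for each cell. The coefficients representing $\eta_j$ have finite $\Gamma$, and
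$$\rho_c(x)\le\sum_y|\eta(y\mid x)-\eta_j(y\mid x)|.$$
The right side tends to zero in $L_2(P)$ by martingale convergence. In (6), first let $T,M\to\infty$ with $j$ fixed, and then let $j\to\infty$.

(iii) Now let $\eta_j$ take the value of $\eta$ at the center of each level-$j$ cell. The difference $\delta_j=\eta_j(1\mid\cdot)-\eta_{j-1}(1\mid\cdot)$ is bounded in absolute value by $\lambda_j=C'2^{-j\beta}$. Hence $\eta_j-\eta_{j-1}=\lambda_j(g_j^+-g_j^-)$, where the label laws $g_j^\pm(1\mid\cdot)=\frac12\pm\delta_j/(2\lambda_j)$ are constant on level-$j$ cells.

Choose $j_0$ with $\sum_{j>j_0}2\lambda_j\le1$. Telescoping from $j_0$ to $J\ge j_0$ represents $\eta_J$ with
$$\sum_g|c_g|\le2,\qquad\alpha(c)\le C'2^{-J\beta},\qquad\Gamma(c)\le C'2^{J(q/2-\beta)}.$$
Take the smallest $J\ge j_0$ with $2^{Jq}\ge\min\{T,M\}$. ∎

## B Omitted Details for Section 4

### B.1 Proof of Theorem 3

**Step 1: a feasible point.** For a block $I$, let $w_i^\circ=r_I(u_i)$ and
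$$Z^\circ=\frac1M\sum_iw_i^\circ u_i\phi(u_i)^\top-Q_I[x\phi^\top].$$
The corresponding value of $E$ is $E_I^\circ=Q_I[x\phi^\top]-\frac1m\sum_{s\in I}x_s\phi(x_s)^\top$.

The average of $n$ independent vectors of norm at most 1 has expected distance at most $n^{-1/2}$ from its mean. By McDiarmid's inequality, the distance is at most $\sqrt{L/n}$ except with probability $T^{-3}$. There are at most $2T$ blocks over all scales. Hence, except with probability $6/T^2$, every block satisfies
$$(w^\circ,Z^\circ)\text{ is feasible for (7)},\qquad\Big\|\frac1m\sum_{s\in I}f(x_s)x_s-\mu_I\Big\|_2\le\sqrt{L/m}, \tag{14}$$
where $\mu_I$ is the average of $\mu_s$ over $I$.

**Step 2: the matrix potential.** Fix a scale. Let $H_I=mE_I^\top E_I$, $H_I^\circ=m(E_I^\circ)^\top E_I^\circ$ and $G=(H_I-4\Sigma_I)/(2L)$. We have $\|H_I\|_{\rm op}\le L$, $\|\Sigma_I\|_{\rm op}\le1$ and $L\ge8$. Therefore $G\preceq\mathrm{Id}$ and
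$$G^2\preceq\frac{2H_I^2+32\Sigma_I^2}{4L^2}\preceq\frac{H_I+2\Sigma_I}{2L},\qquad e^G\preceq\mathrm{Id}+G+G^2\preceq\mathrm{Id}+\frac{H_I-\Sigma_I}L .$$
Let $W=e^S/\operatorname{tr}e^S$, computed before the update. Under (14), optimality in (7) gives $\operatorname{tr}(WH_I)\le\operatorname{tr}(WH_I^\circ)$. The Golden–Thompson inequality $\operatorname{tr}e^{S+G}\le\operatorname{tr}(e^Se^G)$ then yields
$$\operatorname{tr}e^{S+G}\le Y_I\operatorname{tr}e^S,\qquad Y_I=1+\operatorname{tr}\big(W(H_I^\circ-\Sigma_I)\big)/L>0 .$$

Independence within the block gives
$$\mathbb EH_I^\circ\preceq\frac1m\sum_{s\in I}\mathbb E\big[\|x_s\|_2^2\,\phi(x_s)\phi(x_s)^\top\big]\preceq\mathbb E\Sigma_I .$$
The matrix $W$ depends only on the pool and the earlier blocks, so $\mathbb E\prod_IY_I\le1$. Let $\mathcal E$ be the event that (14) holds for all blocks and $\prod_IY_I\le T^2$ at all scales. Markov's inequality gives $\Pr(\mathcal E^c)\le4/T$. On $\mathcal E$, the final matrix satisfies $S\preceq\log(pT^2)\,\mathrm{Id}$. That is, for every $\theta$,
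$$\sum_Im\|E_I\theta\|_2^2\le4\sum_I\theta^\top\Sigma_I\theta+2L\log(pT^2)\|\theta\|_2^2 . \tag{15}$$

**Step 3: the error at one scale.** Fix $\theta$, and put $\rho=f-\theta^\top\phi$. Since $(\theta^\top\phi)^2\le2+2\rho^2$, (15) and Cauchy–Schwarz give
$$\frac1T\sum_Im\|E_I\theta\|_2\le\sqrt{\frac8m}+\Big(\frac8T\sum_t\rho(x_t)^2\Big)^{1/2}+\|\theta\|_2\sqrt{\frac{2L\log(pT^2)}T}. \tag{16}$$
Let $\nu_I$ be the distance between $\frac1N\sum_nw_{I,i_n}y_{i_n}u_{i_n}$ and $\frac1M\sum_iw_{I,i}f(u_i)u_i$. Property (P) and a variance bound give $\mathbb E\nu_I\le2B/\sqrt N$. On $\mathcal E$, the definition of $E_I$ and (14) give
$$\|\hat\mu_I-\mu_I\|_2\le\sqrt{\frac Lm}+\|E_I\theta\|_2+\nu_I+\frac BM\sum_i|\rho(u_i)|+\frac1m\sum_{s\in I}|\rho(x_s)|+B\|\theta\|_2\sqrt{\frac LM}. \tag{17}$$

The first $m$ rounds contribute at most $m$ to the total error at scale $m$. Replacing $\mu_I$ by $\mu_t$ in the later rounds costs at most $2mV_T$ in total. Thus, on $\mathcal E$, every scale satisfies
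$$\frac1T\sum_t\|\hat\mu_{t,m}-\mu_t\|_2\le\sigma'_m+b'_m+\xi,\qquad b'_m=\frac{m(1+2V_T)}T . \tag{18}$$
Here $\xi$ collects the last two terms of (16) and the time averages of the last four terms of (17), summed over the $J\le1+\log_2T$ scales. Since $Q_t\le BP$,
$$\mathbb E\xi=\widetilde O\Big(BN^{-1/2}+B\|\rho\|_{L_2(P)}+\|\theta\|_2\big(T^{-1/2}+BM^{-1/2}\big)\Big).$$

**Step 4: selecting the scale.** Work on $\mathcal E$, and let $m^*$ be the largest scale with $b'_m+\xi\le\sigma'_m$. By (18), it passes (8) at every round, so all chosen scales are at least $m^*$. For each scale that is ever chosen, apply (8) with $m'=m^*$ at the last round in which it is chosen. This shows that $\sum_t\|\hat\mu_t-\hat\mu_{t,m^*}\|_2\le4JT\sigma'_{m^*}$. Using maximality as in A.1.1,
$$\frac1T\sum_t\|\hat\mu_t-\mu_t\|_2\le(4J+2)\sigma'_{m^*}\le CJ\Big(\min_m(\sigma'_m+b'_m)+\xi\Big). \tag{19}$$
If $m^*$ does not exist, then $b'_1+\xi>2$ and the final bound holds trivially. The minimum in (19) is $\widetilde O(((1+V_T)/T)^{1/3})$. The event $\mathcal E^c$ adds at most $8/T$ in expectation.

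**Step 5: prediction.** For convex losses with bounded gradients on the unit ball, Ader has regret $O\big(\sqrt{T(1+\sum_t\|h'_t-h'_{t-1}\|_2)}\big)$ against every comparator sequence $(h'_t)$ [24]. Divide time into segments of length $n$, and let $h'_t$ minimize the risk at the first round of its segment. This sequence has path length at most $2T/n$. Since $\|R_t-R_{t-1}\|_{\mathcal H}\le2\|Q_t-Q_{t-1}\|_1$, its total excess risk is at most $4(n-1)V_T$. Because $\hat h_t$ is independent of $x_t$,
$$\mathbb E\,\mathfrak R_T\le C\Big(T^{-1/2}+n^{-1/2}+\frac{(n-1)V_T}T\Big)+\frac2T\sum_t\mathbb E\|\hat\mu_t-\mu_t\|_2 .$$
Take $n=\lceil(T/(1+V_T))^{2/3}\rceil$, insert (19), and take the infimum over $\theta$. ∎

## C Omitted Details for Section 5

### C.1 Proof of Theorem 4

We use one testing fact. Let $\tau$ be a uniform sign. Suppose that, for both values of $\tau$, the data have $\chi^2$-divergence at most $1/4$ from a common reference law. Each of the two laws is then within total variation $1/4$ of the reference, so every guess of $\tau$ is wrong with probability at least $1/4$.

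The first two constructions below are Assouad-type arguments, as in the drift literature [15–17]. The last two perturb the inputs and labels along the same hidden direction, an idea from semiparametric lower bounds [27].

Let $K=\lceil4e^{2k}\rceil$. The input space is the disjoint union of $[d]$, $[d]\times\{\pm1\}$, the cube $\{\pm1\}^K$, and a point $\perp$. A classifier $h\in\{\pm1\}^d$ predicts $h_i$ at $i$ and at $(i,\pm1)$, and predicts $h_1$ elsewhere. Labels are fair signs unless stated otherwise, and hidden parameters are independent and uniform. The learner may see the whole stream in advance.

**(a) Labeled sample.** Let every $Q_t$ equal the uniform law $Q$ on $[d]$, and let $P=Q/B+(1-1/B)\delta_\perp$. Set $\mathbb E[y\mid i]=\gamma\tau_i$, with $\gamma=\min\{1,\sqrt{Bd/(5N)}\}$.

Condition on all signs except $\tau_i$, and take $\tau_i=0$ as the reference. The divergence is $(1+\gamma^2/(Bd))^N-1\le e^{1/5}-1<1/4$. Each wrong sign costs $\gamma/d$, so the expected excess risk is at least $\gamma/4$.

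**(b) Drift.** Let $P$ be uniform on $[d]\times\{\pm1\}$, and give $(i,z)$ the label $z$. For $V>0$, set
$$\gamma=\min\{1/4,(dV/(20T))^{1/3}\},\qquad m=\lceil d/(10\gamma^2)\rceil\le d/(5\gamma^2).$$
In the $b$-th block of $m$ rounds, let $Q_t(i,z)=(1+\gamma\tau_{b,i}z)/(2d)$. Then $V_T\le2\gamma T/m\le V$.

Conditionally on the other signs, the divergence from the reference $\tau_{b,i}=0$ is at most $(1+\gamma^2/d)^m-1<1/4$. The expected excess risk is again at least $\gamma/4$. These ratios are log-linear in the features $(1,z\mathbf e_i)$, where $\mathbf e_i$ is the $i$-th basis vector.

**(c) Stream length.** Let $U$ be uniform on the cube, let $\kappa=2/B$, and let $P_0=\kappa U+(1-\kappa)\delta_\perp$. The reference law has source $P_0$, stream $U$, and fair labels. Given a hidden coordinate $j\in[K]$ and a sign $\tau$, let
$$P=P_0,\qquad Q_t=(1+\gamma_tx^{(j)})\,U,\qquad\mathbb E[y\mid x]=\tau x^{(j)}/2\ \text{ on the cube},$$
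where $\gamma_t\in[0,1]$ and $\sum_t\gamma_t^2\le k$. Then $Q_t\le BP$, and predicting $-\tau$ at round $t$ has excess risk $\gamma_t/2$.

Fix $\tau$, and let $\mathcal L_j$ be the likelihood ratio of all the data. Under the reference, distinct coordinates are independent and centered. Hence $\mathbb E\mathcal L_j\mathcal L_{j'}=1$ for $j\ne j'$, while
$$\mathbb E\mathcal L_j^2=(1+\kappa/4)^N\prod_t(1+\gamma_t^2)\le e^{2k}.$$
The mixture over $j$ thus has divergence at most $e^{2k}/K\le1/4$. The expected excess risk at round $t$ is at least $\gamma_t/8$. Take $\gamma_t=\min\{1,\sqrt{k/T}\}$ for all $t$, so that $V_T=0$.

**(d) Source inputs.** Let $\gamma=\min\{1/2,\sqrt{Bk/(2M)}\}$, and set
$$Q_t=U,\qquad P=\kappa(1+\gamma x^{(j)})\,U+(1-\kappa)\delta_\perp,\qquad\mathbb E[y\mid x]=\frac{\tau x^{(j)}}{2(1+\gamma x^{(j)})}\ \text{ on the cube}.$$
Again $Q_t\le BP$. The mean test label is $-\tau\gamma/(2(1-\gamma^2))$, so a wrong guess of $\tau$ costs at least $\gamma/2$.

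Use the reference from (c). On the cube, a labeled source point has likelihood ratio $1+x^{(j)}(\gamma+\tau y/2)$, and an unlabeled one has $1+\gamma x^{(j)}$. The cross terms again equal 1, and
$$\mathbb E\mathcal L_j^2\le\exp(\kappa\gamma^2M+\kappa N/4)\le e^{2k}.$$
The expected excess risk is therefore at least $\gamma/8$.

The four constructions use at most $2^d+1+4K\le e^{Ck}$ label laws. The largest of the four lower bounds is at least a quarter of their sum, which proves the theorem. ∎

For the long-run statement, run (a) and (b) for infinitely many rounds, with $v$ in place of $V/T$. Their bounds hold at every horizon on average over the hidden signs. Since $\mathfrak R_T\le1$, the reverse Fatou lemma gives one fixed sign sequence for which the same bound holds for $\limsup_T\mathbb E\,\mathfrak R_T$.

### C.2 Proof of Proposition 1

(i) Use construction (b) with $k$ in place of $d$. Guess $\tau_{b,i}$ by the sign of $\hat r_t(i,1)-\hat r_t(i,-1)$. The true difference is $2\gamma\tau_{b,i}$, so a wrong guess contributes at least $\gamma/k$ to the $L_1(P)$ error. The expected error is at least $\gamma/4$ in every round.

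(ii) Use construction (c) with $d=1$, $B=4$, $k=\max\{N,1+1/v\}$ and $\gamma_t=[1-v(T-t)]_+$. The domain and the label laws do not depend on $T$. We have $\sum_t\gamma_t^2\le1+1/v\le k$ and $\|Q_t-Q_{t-1}\|_1\le v$. Since $\gamma_T=1$, the expected excess risk at round $T$ is at least $1/8$. ∎

## D Technical Lemmas

**Lemma 4.** *Let $z_1,\dots,z_n$ be independent, and let $\{\mathcal F_j\}$ be countably many classes of $[0,1]$-valued functions, each satisfying (1). For a fixed function $r$, put*
$$X_j=\sup_{f\in\mathcal F_j}\Big|\frac1n\sum_i\big(r(z_i)f(z_i)-\mathbb E[r(z_i)f(z_i)]\big)\Big| .$$

*(a) If $r\equiv1$, then $\Pr(X_j>2\sqrt{d/n}+u)\le e^{-nu^2/2}$ for $u\ge0$.*

*(b) If $\sum_je^{-k_j}\le1$, then*
$$\mathbb E\sup_j\frac{X_j^2}{d+k_j}\le\frac{40}{n^2}\sum_i\mathbb E\,r(z_i)^2 .$$

**Proof.** (a) Symmetrization and (1) give $\mathbb EX_j\le2\sqrt{d/n}$. McDiarmid's inequality gives the tail.

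(b) Let $S_j=\sup_{f\in\mathcal F_j}|\sum_i\epsilon_ir(z_i)f(z_i)|$ and $A^2=\sum_ir(z_i)^2$. Symmetrization bounds the left side by $4n^{-2}\,\mathbb E\sup_jS_j^2/(d+k_j)$. Conditionally on the $z_i$, (1) and McDiarmid's inequality give
$$\Pr\Big(S_j>A\big(\sqrt d+\sqrt{2k_j}+u\big)\Big)\le e^{-k_j}e^{-u^2/2}.$$
We have $\sqrt d+\sqrt{2k_j}\le\sqrt{3(d+k_j)}$ and $d\ge1$. By a union bound, $\sup_jS_j/\sqrt{d+k_j}$ exceeds $A(\sqrt3+u)$ with conditional probability at most $e^{-u^2/2}$. Its conditional second moment is therefore at most $(\sqrt3+\sqrt2)^2A^2\le10A^2$. Taking expectations completes the proof. ∎
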